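# Witness Complexity and Sharp Spectral Convergence for Multi-Manifold Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph estimators of the tensorized Laplace–Beltrami operator keep an edge when other sample points, which we call witnesses, indicate that its endpoints lie on the same manifold. Angle-constrained paths use a number of witnesses that grows with the sample size $n$. We ask how many are needed. We consider local, isometry-invariant rules that retain all within-manifold edges of an annular proximity graph on intersecting $d$-dimensional manifolds in high ambient dimension. One witness never suffices. Two suffice for every $d\ge2$: a single inequality, modeled on the trapezoidal rule, gives the eigenvalue rate $n^{-4/(7d-3)}$ up to logarithms. This improves on the rate $n^{-1/(2.5d-1)}$ stated for paths. For $d\ge3$, eigenvectors converge at the same rate and no two-witness rule has a better exponent. The oracle rate $n^{-2/(d+4)}$ requires at least $3d/7$ witnesses.

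## 1 Introduction

In multi-manifold clustering (MMC), one observes points drawn from several low-dimensional manifolds and must decide which manifold produced each point. The difficulty is concentrated at crossings, where nearby points can belong to different components. García Trillos, He and Li (2023) gave the problem a spectral form. Their target is the tensorized Laplace–Beltrami operator, whose nullspace identifies the clusters.

A plain proximity graph does not always find this operator. Bungert and Slepčev (2025) show that it glues two manifolds of equal dimension that meet along a hypersurface. Methods for such crossings therefore consult additional points, through local principal components (Arias-Castro et al., 2017), chains of simplices (Chen et al., 2025), paths, or multiway affinities. The affinities of Chen and Lerman (2009) involve $d+2$ points and are designed for flat components. Those of Arias-Castro et al. (2011) involve a growing number of points and resolve intersections only in special cases.

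The known spectral rates concern the annular proximity graph with angle constraints, which keeps an edge if a nearly straight path of short steps joins its endpoints. Up to logarithms, García Trillos et al. (2023) prove the rates $n^{-1/(3d-1)}$ for eigenvalues and $n^{-1/(6d-2)}$ for eigenvectors. Chen and Li (2026) state $n^{-1/(2.5d-1)}$ for both, the best exponent we know of in the literature. Their oracle benchmark for twice differentiable densities is $n^{-2/(d+4)}$, which graph Laplacians essentially attain on a single manifold (García Trillos et al., 2025).

In this construction the path is a certificate for the edge, and its length diverges with $n$. *How short can a certificate be, and what rate does a short certificate allow?*

Our first contribution is a lower bound for rules with few witnesses (Theorem 1). With one witness the spectrum is inconsistent. With two witnesses and $d\ge3$, the eigenvalue error is at least of order $n^{-4/(7d-3)}$. The reason is that a rule which accepts every edge on curved manifolds must also accept congruent configurations that straddle a flat crossing.

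Our second contribution is a two-witness rule that attains this exponent (Theorem 2). It keeps only the first and last steps of a path and asks that their directions average to the direction of the chord. This is a form of the co-circularity condition of Parent and Zucker (1989). A given pair of steps rarely passes the test, but a birthday effect produces one that does.

### 1.1 Notation and Assumptions

Let $\mathcal M=\bigcup_{j=1}^N\mathcal M_j\subset\mathbb R^D$.

**Assumption 1 (Manifolds and densities).** The $\mathcal M_j$ are smooth, compact, connected submanifolds without boundary, all of dimension $d\ge2$. The sample $\mathcal X_n=\{X_1,\dots,X_n\}$ is i.i.d. from $\mu=\sum_jw_j\rho_j\,d\mathrm{vol}_{\mathcal M_j}$. The weights $w_j$ are positive, and the densities $\rho_j$ are positive with Hölder continuous second derivatives.

**Assumption 2 (Intersections).** If $j\ne k$ and $x\in\mathcal M_j\cap\mathcal M_k$, then $T_x\mathcal M_j\ne T_x\mathcal M_k$.

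We call such a pair $(\mathcal M,\mu)$ a *configuration*. Assumption 2 follows from the angle condition of Chen and Li (2026).

We write $\lesssim$ for inequality up to a constant independent of $n$, and $\lessapprox$ when a power of $\log n$ is also allowed. An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$. Throughout, $n$ is large.

Near a point of $\mathcal M_j\cap\mathcal M_k$, some local defining function of $\mathcal M_k$ has nonzero derivative along $\mathcal M_j$. By compactness, every small ball meeting both components lies in the domain of one of finitely many smooth ambient functions $\chi$ that vanish on $\mathcal M_k$ and restrict to the first coordinate of a chart of $\mathcal M_j$. If a function $F$ has derivative at least $1/2$ in that coordinate on a chart cube of side $O(\varrho)$, then within the cube

$$\mathrm{vol}\{|F|\le\tau\}\lesssim\tau\varrho^{d-1}.\tag{1}$$

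In particular, intersections are null sets.

Functions on $\mathcal M$ are understood componentwise. With $q=w_j\rho_j$ on $\mathcal M_j$, the tensorized operator is

$$\Delta_{\mathcal M}f=-q^{-1}\operatorname{div}(q^2\nabla f).$$

Its eigenvalues are $0=\lambda_1=\dots=\lambda_N<\lambda_{N+1}\le\cdots$. Its $L^2(\mu)$-orthonormal eigenfunctions $f_k$ are $C^3$ on each component, by Schauder theory. Let $E_\ell$ be the eigenspace of $\lambda_\ell$.

We consider radii $\epsilon=\epsilon_n\to0$ with $n\epsilon^{d+1}\ge\log^2n$. This range contains the radii behind all the rates quoted above. A pair $x,y$ is *annular* if $\epsilon/2<|x-y|\le\epsilon$. For a graph on $\mathcal X_n$ whose edges are annular pairs, set

$$\mathcal Lg(x)=\frac{2}{\sigma n\epsilon^{d+2}}\sum_{y\sim x}\bigl(g(x)-g(y)\bigr),\qquad \sigma=\int_{\{v\in\mathbb R^d:\,1/2<|v|\le1\}}v_1^2\,dv.$$

For functions on $\mathcal X_n$, let $\langle g,h\rangle=n^{-1}\sum_xg(x)h(x)$, with norm $\|\cdot\|$. Put $\mathcal E(g,h)=\langle\mathcal Lg,h\rangle$ and $\mathcal E(g)=\mathcal E(g,g)$. The ordered, normalized eigenpairs of $\mathcal L$ are $(\widehat\lambda_\ell,\widehat f_\ell)$, and

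$$\operatorname{dist}(\widehat f_\ell,E_\ell)=\inf\{\|\widehat f_\ell-f\|:f\in E_\ell,\ \|f\|_{L^2(\mu)}=1\}.$$

The symbols $\mathcal L^{\rm wth}$ and $\mathcal E^{\rm wth}$ refer to the graph of all annular pairs that lie in a common component. We write $\|g\|_1^2=\|g\|^2+\mathcal E^{\rm wth}(g)$.

**Definition (Witness rule).** A *$p$-witness rule* specifies, for each $n$, a radius $\epsilon$ as above and a Borel collection of *certificates* $(x,y;z_1,\dots,z_k)$, with $0\le k\le p$. In a certificate, $x,y$ is annular and every $z_i$ is within $2\epsilon$ of both $x$ and $y$. The collection is invariant under isometries of $\mathbb R^D$, exchange of $x$ and $y$, and permutation of the $z_i$. Two sample points are joined if distinct other sample points complete them to a certificate.

The rule is *faithful* if, for every configuration, all annular pairs in a common component are joined with probability tending to one.

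Faithfulness is the full inner connectivity of García Trillos et al. (2023). Their path construction has the form above, with $p$ growing in $n$.

### 1.2 Main Results

**Theorem 1 (Lower bound).** *Let $1\le p<d$ and $D\ge\binom{d+4}{3}$. There are two configurations, a round sphere and a pair of crossing tori, and a constant $c=c(d,D,p)>0$ such that every faithful $p$-witness rule satisfies, for all large $n$,*

$$\max_{\text{sphere, tori}}\mathbb E|\widehat\lambda_2-\lambda_2|\ge c\,r_p(n),\qquad r_p(n)=\begin{cases}1,&p=1,\\ n^{-4/(7d-3)},&p=2,\\ n^{-2/(d-3+3d/p)},&p\ge3.\end{cases}$$

*For $p=1$, the tori have $\lambda_2=0$ but $\mathbb P(\widehat\lambda_2\ge c)\ge c$.*

Consequently, a faithful rule with eigenvalue error $\lessapprox n^{-2/(d+4)}$ needs $p\ge3d/7$.

For the upper bound, write $u(x,y)=(y-x)/|y-x|$ and take $\epsilon=(\log n/n)^{2/(7d-3)}$. The **trapezoid rule** joins an annular pair $x,y$ if there are sample points $z,z'$ with $0<|z-x|\le\epsilon^2$, $0<|z'-y|\le\epsilon^2$ and

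$$\bigl|u(x,z)+u(z',y)-2u(x,y)\bigr|\le\epsilon^2\log n.\tag{2}$$

The rule depends only on $n$ and $d$.

**Theorem 2 (Two-witness upper bound).** *For every $d\ge2$ and every $D$, the trapezoid rule is faithful. For every configuration and every fixed $\ell$,*

$$\mathbb E|\widehat\lambda_\ell-\lambda_\ell|\lessapprox n^{-4/(7d-3)},\qquad \mathbb E\operatorname{dist}(\widehat f_\ell,E_\ell)\lessapprox\begin{cases}n^{-4/(7d-3)},&d\ge3,\\ n^{-7/22},&d=2.\end{cases}$$

| Eigenvalue exponent | General $d$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| García Trillos et al. (2023) | $1/(3d-1)$ | 0.200 | 0.125 | 0.091 |
| Chen and Li (2026) | $1/(2.5d-1)$ | 0.250 | 0.154 | 0.111 |
| Theorem 2 | $1/(1.75d-0.75)$ | 0.364 | 0.222 | 0.160 |

**Remark.** Our eigenvector loss is the empirical $L^2$ norm. Chen and Li use $H^1$ losses, so the rate $n^{-4/11}$ for $d=2$ does not conflict with their minimax bound.

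We quote their graph exponent as stated and do not rely on it. Its derivation takes steps of length $\epsilon^3$ and angles of size $O(\epsilon^2)$. This choice leaves no edges on the unit sphere: there $\langle u(x,y),x\rangle=-|x-y|/2$, so a first step deviates from the chord by an angle $\gtrsim\epsilon$.

Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 lists open questions. Appendix A contains two probabilistic tools. Appendix B contains the estimates for $\mathcal L^{\rm wth}$, which hold on an event $\Omega$ of overwhelming probability.

## 2 Lower Bounds for Witness Rules

Fix a faithful $p$-witness rule. For a small constant $c_0>0$, put

$$\kappa=c_0r_p(n),\qquad t=\kappa\epsilon^2.$$

In Sections 2.2 and 2.3 we assume that $p=1$ or $\epsilon^2\le\kappa$. We show that points within distance $t/2$ of a crossing then acquire many edges to the wrong component.

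### 2.1 Distribution Construction

**The crossing tori.** Let $\gamma\subset\mathbb R^2$ be a smooth simple closed curve containing $[-2,2]\times\{0\}$. In $\mathbb R^{2d+2}\subset\mathbb R^D$, take

$$\mathcal M_1=\gamma\times\{0\}\times\gamma^{d-1},\qquad\mathcal M_2=\{0\}\times\gamma\times\gamma^{d-1},$$

with equal weights and uniform densities. Then $q$ is constant. In the coordinates of the straight segments, a point $(0,s,\xi)\in\mathcal M_2$ with $\xi\in[-1,1]^{d-1}$ and small $s>0$ lies at height $s$ above a flat piece of $\mathcal M_1$.

**An auxiliary curved family.** Let $S\subset\mathbb R^{d+1}$ be a smooth closed connected hypersurface containing the disc of radius $2$ in $\mathbb R^d$. Let $V:\mathbb R^{d+1}\to\mathbb R^D$ list all monomials of degrees $1$ to $3$, padded with zeros. Draw $\Sigma$ uniformly from the symmetric matrices with $I\preceq\Sigma\preceq2I$, and set $\Phi=\Sigma^{1/2}V$.

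The manifold $\Phi(S)$, with the image of the uniform distribution, is a configuration. The map $\Phi$ is uniformly Lipschitz on $S$ and does not decrease distances. Probabilities for this family include the average over $\Sigma$.

Let $\mathcal Y$ be the event that $X_1,X_2$ is annular and both parameters lie in the unit disc. Then $\mathbb P(\mathcal Y)\asymp\epsilon^d$. On $\mathcal Y$, all possible witnesses have parameters in the flat disc.

The number of annular pairs has second moment $O(n^4\epsilon^{2d})$. By faithfulness, dominated convergence in $\Sigma$ and Cauchy–Schwarz, the expected number that are not joined is $o(n^2\epsilon^d)$. Hence

$$\mathbb P(\mathcal Y,\ X_1\sim X_2)\ge c_1\epsilon^d,\tag{3}$$

where $c_1>0$ does not depend on the rule.

### 2.2 Tight Certificates

For a certificate, let $h_x$ be the distance from $x$ to the affine span of its other points, and define $h_y$ likewise. Call the certificate *tight* if $h_x,h_y\le t$.

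**Lemma 3 (Tight certificates are rare).** *For small $c_0$, the curved family satisfies*

$$\mathbb P(\mathcal Y,\ X_1,X_2\text{ have a tight certificate})\le(Cc_0+o(1))\epsilon^d.$$

*Proof.* Identify points with their parameters in $\mathbb R^d$, so that $L=|x-y|\asymp\epsilon$. Since $\Sigma\succeq I$, tightness gives two relations of the form

$$\Bigl|m_xP(x)+m_yP(y)+\sum_im_iP(z_i)\Bigr|\lesssim t\|P\|\qquad\text{for all }P\text{ with }\deg P\le3.\tag{4}$$

One has $m_x=1$ and the other has $m_y=1$. Here $\|P\|$ is the largest absolute coefficient.

*At most one witness.* Apply (4) to products of two affine functions. This gives $L|x-z_1|\lesssim t$ and $L|y-z_1|\lesssim t$, hence $\epsilon^2\lesssim t$. That is impossible for small $c_0$. The case of no witness is included by taking $m_1=0$.

*Two witnesses.* Choose coordinates $(a,b)\in\mathbb R\times\mathbb R^{d-1}$ with $x=0$, $y=(L,0)$ and $z_i=(a_i,b_i)$. Put $\delta_i=\operatorname{dist}(a_i,\{0,L\})$, and order the witnesses so that $\delta_1\le\delta_2$.

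The polynomials $(a-L)(a-a_1)(a-a_2)$ and $a(a-a_1)(a-a_2)$ give

$$|a_1a_2|+|(L-a_1)(L-a_2)|\lesssim t/\epsilon.$$

Since $\max(|a_i|,|L-a_i|)\ge L/2$, we get $\delta_1,\delta_2\lesssim\kappa$.

Suppose $|a_2|\ge L/2$, and use the relation with $m_x=1$. (Otherwise exchange the roles of $x$ and $y$.) The choice $P=(a-L)(a-a_2)$ gives

$$|La_2+m_1(a_1-L)(a_1-a_2)|\le Ct\le L^2/4.$$

Thus $|m_1(a_1-a_2)|\gtrsim\epsilon$, and so $|m_1|\gtrsim1$. The components of $(a-a_2)b$ now give $|b_1|\lesssim\kappa\epsilon$. The same argument with the witnesses exchanged gives $|b_2|\lesssim\kappa\epsilon$.

Next, the vector polynomial

$$b-b_2\,\frac{a(L-a)}{a_2(L-a_2)}$$

vanishes at $x$, $y$ and $z_2$. Its $d-2$ components orthogonal to $b_2$ have norm $O(1)$. Its remaining component has norm $\lesssim1+|b_2|/(\epsilon\delta_2)\lesssim\kappa/\delta_2$. Given $a_1,a_2,b_2$, relation (4) and $|m_1|\gtrsim1$ therefore confine $b_1$ to a box of volume $\lesssim t^{d-1}\kappa/\delta_2$. The admissible pairs $(z_1,z_2)$ have volume

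$$\lesssim(\kappa\epsilon)^{d-1}t^{d-1}\iint_{0<\delta_1\le\delta_2\le C\kappa}\frac{\kappa}{\delta_2}\,d\delta_1\,d\delta_2\lesssim\kappa^{2d}\epsilon^{3d-3}.$$

For $p=2$ we have $n^2\kappa^{2d}\epsilon^{3d-3}\le n^2\kappa^{(7d-3)/2}\le c_0$. A union bound over the witnesses proves the claim.

*The case $p\ge3$.* With $k$ witnesses, affine $P$ in (4) place $x$ within $O(t)$ of the affine span of $y,z_1,\dots,z_k$. The probability in question is therefore

$$\lesssim\epsilon^d\sum_{k=0}^p(n\epsilon^d)^k(\kappa\epsilon)^{d-k}.$$

The terms form a geometric progression. The first is $o(1)$, and the last is at most $n^p\kappa^{(dp+3d-3p)/2}\le c_0$. ∎

### 2.3 Transfer to the Crossing

By isometry invariance, whether a tuple is a certificate depends only on the Gram matrix of $x-y,z_1-y,\dots,z_k-y$. For $k<d$, the Gram map sends Lebesgue measure on $(\mathbb R^d)^{k+1}$ to a constant multiple of

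$$\mathsf W(dG)=(\det G)^{(d-k-2)/2}\,dG$$

on positive definite matrices (Muirhead, 1982, Theorem 2.1.14). The curved family is dominated by the same measure.

**Lemma 4 (Gram domination).** *Let $k<d$ and fix $y$ in the unit disc. Give $x,z_1,\dots,z_k$ Lebesgue measure on the flat disc, and average over $\Sigma$. The Gram matrix $G$ of the vectors $\Phi(x)-\Phi(y)$ and $\Phi(z_i)-\Phi(y)$ has image measure at most $C\,\mathsf W$.*

*Proof.* Let $G_0$ and $G_1$ be the Gram matrices with $\Phi$ replaced by the identity and by $V$. Almost everywhere, $0\prec G_0\preceq G_1\preceq G\preceq2G_1$.

We have $G=G_1^{1/2}\Sigma'G_1^{1/2}$, where $\Sigma'$ is the compression of $\Sigma$ to an orthonormal frame. By orthogonal invariance, $\Sigma'$ has a bounded density that does not depend on the frame. The map $\Sigma'\mapsto G$ has Jacobian $(\det G_1)^{(k+2)/2}$. Given the parameters, the density of $G$ is thus at most

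$$C(\det G)^{-(k+2)/2}\,\mathbf 1\{G_0\preceq G\}.$$

A linear change of variables shows that the parameters with $G_0\preceq G$ have volume at most $C(\det G)^{d/2}$. ∎

For $\bar x\in\mathbb R^d$ and $s>0$, let $\mathcal H_{\bar x}$ be the family of sets $Z\subset\mathbb R^d\times\{0\}$ for which $((\bar x,s),0;Z)$ is a certificate. Let $\nu$ be uniform on the centered ball of volume $1/q$ in $\mathbb R^d$. Let $\pi_s(\bar x)$ be the probability that $n-2$ independent points from $\nu$ contain a member of $\mathcal H_{\bar x}$.

**Lemma 5 (Transfer).** *If $c_0$ is small, then $\int\pi_s(\bar x)\,d\bar x\gtrsim\epsilon^d$, uniformly for $0<s\le t/2$.*

*Proof.* By (3), Lemma 3 and symmetry,

$$\mathbb P(\mathcal Y,\ (x,y)=(X_1,X_2)\text{ has a certificate with }h_x>t)\ge c_1\epsilon^d/4.\tag{5}$$

Apply Lemma A.1 to each $\mathcal H_{\bar x}$, with a parameter $\delta$ to be chosen. Let $c_\delta$ be its constant, and put $\mathcal B_0=\{\bar x:\pi_s(\bar x)\ge c_\delta\}$. For $\bar x\notin\mathcal B_0$, the lemma gives covering families $\mathcal B_k(\bar x)$. Since they are constructed canonically, the sets

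$$\mathcal B_k=\{(\bar x,Z):|\bar x|\le\epsilon,\ \bar x\notin\mathcal B_0,\ Z\in\mathcal B_k(\bar x)\},\qquad1\le k\le p,$$

are invariant under the orthogonal group, as is $\mathcal B_0$. Membership in them therefore depends only on Gram matrices. For $k\ge1$, their volumes satisfy $n^k|\mathcal B_k|\lesssim\delta\epsilon^d$.

Take a certificate as in (5), with Gram matrix $G$. Let $\bar G=G-s^2e_0e_0^{\mathsf T}$, where the index $0$ corresponds to $x$. Since $(G^{-1})_{00}=h_x^{-2}$ and $h_x>2s$,

$$\tfrac34G\preceq\bar G\preceq G.\tag{6}$$

As $p<d$, the matrix $\bar G$ is the Gram matrix of some tuple $(\bar x,Z)$ in $\mathbb R^d$. The configuration $((\bar x,s),0;Z)$ is congruent to our certificate, so $Z\in\mathcal H_{\bar x}$. Hence, for some $0\le k\le p$, the point $\bar x$ together with $k$ points of $Z$ lies in $\mathcal B_k$.

The corresponding principal submatrices also satisfy (6). On such matrices, the translation $G\mapsto\bar G$ changes the density of $\mathsf W$ by a bounded factor. Lemma 4 and a union bound over the $k$ sample points now give

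$$c_1\epsilon^d/4\le C\sum_{k=0}^pn^k|\mathcal B_k|\le C|\mathcal B_0|+C'\delta\epsilon^d.$$

For small $\delta$, this forces $|\mathcal B_0|\gtrsim\epsilon^d$. ∎

### 2.4 Proof of Theorem 1

**Case 1: $p=1$ or $\epsilon^2\le\kappa$.** Consider the tori. Let $\mathcal S$ be the set of sample points $(0,s,\xi)$ with $0<s\le t/2$ and $\xi\in[-1,1]^{d-1}$. Let $\mathcal F$ be the set of edges from $\mathcal S$ to $\mathcal M_1$. Lemma 5 gives $\mathbb E|\mathcal F|\gtrsim n^2t\epsilon^d$.

In every case of the theorem, $nt\ge\kappa n^{1-2/(d+1)}\to\infty$. Thus $\mathbb E|\mathcal S|^2\lesssim(nt)^2$. On $\Omega$ we have $|\mathcal F|\lesssim n\epsilon^d|\mathcal S|$. The Paley–Zygmund inequality then shows that

$$|\mathcal F|\gtrsim\kappa n^2\epsilon^{d+2}\tag{7}$$

with probability bounded below.

Since $t\le\epsilon^2$, Chernoff's bound shows that, with probability tending to one, every $\epsilon$-ball contains $O(n\epsilon^{d+1})$ points of $\mathcal S$. Work on this event, on $\Omega$, on (7), and on the event that all within-manifold edges are present. Lemma B.1(c) with $\theta\asymp1$, together with $\mathcal L^{\rm wth}\preceq C\epsilon^{-2}$, bounds the energy of the edges in $\mathcal F$:

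$$\mathcal E^{\mathcal F}(h)\lesssim\|h\|_1^2\qquad\text{for all }h.$$

Let $g=\widehat f_2$, chosen with mean zero, and let $\bar g$ be its componentwise mean. Lemma B.1(a) gives $\|g-\bar g\|_1^2\lesssim\widehat\lambda_2$. Either $\widehat\lambda_2\gtrsim1$, or the two values of $\bar g$ differ by at least $1$. In the second case,

$$\kappa\lesssim\mathcal E^{\mathcal F}(\bar g)\le2\mathcal E^{\mathcal F}(g)+2\mathcal E^{\mathcal F}(g-\bar g)\lesssim\widehat\lambda_2.$$

So $\widehat\lambda_2\gtrsim\kappa$ with probability bounded below, whereas $\lambda_2=0$.

**Case 2: $p\ge2$ and $\epsilon^2>\kappa$.** Here $d\ge3$. Consider the uniform distribution on the unit sphere, for which $\lambda_2=qd$. Testing with the centered coordinate functions gives

$$\widehat\lambda_2\,(1-|\bar X|^2)\le\sum_{i=1}^{d+1}\mathcal E^{\rm wth}(x_i),$$

where $\bar X$ is the sample mean. Write the area element in terms of chord length. The right side then has expectation at most

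$$\frac{q\,|\mathbb S^{d-1}|}{\sigma\epsilon^{d+2}}\int_{\epsilon/2}^{\epsilon}L^{d+1}\bigl(1-L^2/4\bigr)^{(d-2)/2}\,dL\le qd\,(1-c\epsilon^2).$$

Lemma B.1(d), with the bound $\widehat\lambda_2\lesssim\epsilon^{-d-2}$ off $\Omega$, gives $\mathbb E[\widehat\lambda_2|\bar X|^2]\lesssim1/n$. Therefore $\lambda_2-\mathbb E\widehat\lambda_2\gtrsim\epsilon^2>\kappa$. ∎

## 3 Spectral Convergence of the Trapezoid Graph

In this section $n^2\epsilon^{7d-3}=\log^2n$. Put $\beta=\epsilon^2\log n$ and $\alpha=\sqrt{2\beta}$. For a certificate, abbreviate $u=u(x,y)$, $e=u(x,z)$ and $e'=u(z',y)$. Then (2) implies

$$|e-u|^2+|e'-u|^2=2\langle2u-e-e',u\rangle\le\alpha^2.\tag{8}$$

Define the cones

$$\mathcal C(x,v,\tau)=\{z:0<|z-x|\le\epsilon^2,\ |u(x,z)-v|\le\tau\}.$$

Such a cone is covered by $O(1/\tau)$ balls of radius $O(\epsilon^2\tau)$, centered at the points $x+i\epsilon^2\tau v$ with $0\le i\le1/\tau$. Hence

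$$\mu\bigl(\mathcal C(x,v,C\alpha)\bigr)\lessapprox\epsilon^{3d-1},\qquad\mu\bigl(\mathcal C(x,v,\beta)\bigr)\lessapprox\epsilon^{4d-2}.\tag{9}$$

### 3.1 Within-Manifold Connectivity

**Lemma 6 (Faithfulness).** *With overwhelming probability, all annular pairs in a common component are joined.*

*Proof.* Fix an annular pair $x,y\in\mathcal M_j$. Write $\mathcal M_j$ near $x=0$ as the graph of a function $H$ over $T_x\mathcal M_j$. Let $y=(v,H(v))$ and $L=|y|$. Since $H$ vanishes to second order, Taylor's formula gives

$$DH(v)v=2H(v)+O(\epsilon^3).$$

Let $e\in T_x\mathcal M_j$ be a unit vector within $\epsilon$ of $v/|v|$. The tangential part of $2u-e$ is $\xi=2v/L-e=v/L+O(\epsilon)$. Its normal part is

$$2H(v)/L=DH(v)\xi+O(\epsilon^2).$$

Also $|2u-e|^2=1+2|u-e|^2=1+O(\epsilon^2)$. Thus $2u-e$ is within $C_1\epsilon^2$ of a unit vector $e'\in T_y\mathcal M_j$.

Choose $J\asymp\epsilon^{1-d}$ such vectors $e_i$, pairwise at least $5C_1\epsilon^2$ apart. The $2J$ cones $\mathcal C(x,e_i,C_1\epsilon^2)$ and $\mathcal C(y,-e_i',C_1\epsilon^2)$ are disjoint. Chords of length at most $\epsilon^2$ deviate from the tangent space by an angle $O(\epsilon^2)$. So, for $C_1$ large, each cone has measure $\asymp\epsilon^{4d-2}=o(1/n)$.

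The two cones with index $i$ are both occupied with probability $\gtrsim n^2\epsilon^{8d-4}$, and in that case (2) holds. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for decreasing events that depend on disjoint sets of counts, the probability of the intersection is at most the product of the probabilities. No index succeeds with probability at most

$$\exp(-cJn^2\epsilon^{8d-4})\le\exp(-c'\log^2n).$$

A union bound over pairs finishes the proof. ∎

### 3.2 Between-Manifold Edges

**Lemma 7 (Local edge count).** *With overwhelming probability, every $\epsilon$-ball contains endpoints of $\lessapprox n^2\epsilon^{2d+3}$ between-manifold edges.*

*Proof.* By a union bound over a net, it suffices to treat one ball $B$ of radius $4\epsilon$. We count certificates $(x,y;z,z')$ with $x,y\in B$ on different components. We first show that they form a set of $\mu^{\otimes4}$-measure $\lessapprox\epsilon^{9d}$.

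*A witness lies on a different component from its endpoint.* By symmetry, suppose $x\in\mathcal M_j$ and $z\in\mathcal M_k$ with $k\ne j$. Let $\chi$ be the function associated with this pair in Section 1.1. Then $|\chi(x)|\lesssim\epsilon^2$, so $x$ lies in one of $O(\epsilon^{1-d})$ chart cubes of side $\epsilon^2$.

Fix such a cube, with center $x_0$. The point $y$ ranges over measure $O(\epsilon^d)$. By (8), $z'$ lies in $\mathcal C(y,-u(x_0,y),C\alpha)$, which has measure $\lessapprox\epsilon^{3d-1}$.

Now fix $y$ and $z'$. By (2), $z$ lies in one of $O(1/\beta)$ balls of radius $\tau=C\epsilon^2\beta$, with centers $x+v_i(x)$, where

$$v_i(x)=i\epsilon^2\beta\,\bigl(2u(x,y)-e'\bigr),\qquad0\le i\le1/\beta.$$

The $i$-th ball meets $\mathcal M_k$ only if $|\chi(x+v_i(x))|\lesssim\tau$. Each $v_i$ has size $O(\epsilon^2)$ and derivative $O(\epsilon)$ in $x$, so (1) applies. It confines $x$ to measure $O(\tau\epsilon^{2d-2})$, and $z$ then ranges over measure $O(\tau^d)$. The total is

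$$\lessapprox\epsilon^{1-d}\cdot\epsilon^d\cdot\epsilon^{3d-1}\cdot\beta^{-1}\tau^{d+1}\epsilon^{2d-2}\lessapprox\epsilon^{9d}.$$

*Each witness lies on the component of its endpoint.* Suppose $x,z\in\mathcal M_j$ and $y,z'\in\mathcal M_k$. Since $\chi(y)=\chi(z')=0$, we have $|\langle\nabla\chi(y),e'\rangle|\lesssim\epsilon^2$. By (8), $|\langle\nabla\chi(y),u\rangle|\lesssim\alpha$, and hence $|\chi(x)|\lessapprox\epsilon^2$. By (1), $x$ ranges over measure $\lessapprox\epsilon^{d+1}$. By symmetry, so does $y$.

Fix $x,y$ and put

$$\omega=\nabla\chi(y)-2\langle\nabla\chi(y),u\rangle u=\nabla\chi(y)+O(\alpha).$$

Equations (2) and (8) give $\langle\omega,e\rangle=-\langle\nabla\chi(y),e'\rangle+O(\beta)=O(\beta)$. Thus $|\langle\omega,z-x\rangle|\lesssim\epsilon^2\beta$. Apply (1) to this linear function in each of the balls covering $\mathcal C(x,u,\alpha)$. The point $z$ ranges over measure

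$$\lesssim\alpha^{-1}\cdot\epsilon^2\beta\,(\epsilon^2\alpha)^{d-1}\lessapprox\epsilon^{3d}.$$

Finally, $z'$ lies in a cone of aperture $\beta$. The total is $\lessapprox\epsilon^{2d+2}\epsilon^{3d}\epsilon^{4d-2}=\epsilon^{9d}$.

*Concentration.* The expected count is $\lessapprox n^4\epsilon^{9d}\lessapprox m$, where $m=n^2\epsilon^{2d+3}$. To apply Lemma A.2, we bound the expected number of completions when some points are fixed. Note that $n\epsilon^{2d}\ge1$ and $n\epsilon^{d+3}\ge1$. Up to exchanging the two ends, there are three cases.

- A point at each end is fixed. Every free point is within $\epsilon^2$ of a fixed one, which gives $O(n^2\epsilon^{4d})=O(m)$.
- Exactly $x$ and $z$ are fixed. By (8), $y$ ranges over measure $\lessapprox\epsilon^{2d-1}$. With (9), this gives $\lessapprox n^2\epsilon^{6d-3}\le m$.
- Exactly one of $x,z$ is fixed. Choose $y$ first. The other of $x,z$ then lies in a cone of aperture $C\alpha$, and $z'$ in a cone of aperture $\beta$. This gives $\lessapprox n^3\epsilon^{8d-3}\lessapprox n\epsilon^d\le m$.

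Lemma A.2 completes the proof. ∎

### 3.3 Proof of Theorem 2

Faithfulness is Lemma 6. Let $\ell'$ be the least index with $\lambda_{\ell'}>\lambda_\ell$. Take $K\ge\ell'$ from Lemma B.1(b), with $\Lambda=2\lambda_{\ell'}+2$. Let $\eta$ and $\zeta$ be the errors defined in Section B.2. Work on $\Omega$, on the events of Lemmas 6 and 7, and on $\{\eta+\zeta\le c\}$ for a small constant $c$.

*Within-manifold eigenvalues.* Let $F$ be the span of the restrictions of $f_1,\dots,f_K$ to $\mathcal X_n$. For $f\in F$ and $g\perp F$, the definition of $\eta$ and Lemma B.1(b) give

$$|\mathcal E^{\rm wth}(f,g)|\lesssim\eta\|f\|\,\mathcal E^{\rm wth}(g)^{1/2}.$$

Consequently,

$$\mathcal E^{\rm wth}(f+g)\ge\mathcal E^{\rm wth}(f)-C\eta^2\|f\|^2+(\lambda_{\ell'}+1)\|g\|^2.$$

The eigenvalues of $\mathcal E^{\rm wth}$ restricted to $F$ are $\lambda_k+O(\zeta)$. By the min–max principle, the $k$-th eigenvalue of $\mathcal L^{\rm wth}$ is $\lambda_k+O(\zeta+\eta^2)$ for all $k\le\ell'$.

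*Between-manifold edges.* Put $A=I+\mathcal L^{\rm wth}$ and $B=\mathcal L-\mathcal L^{\rm wth}\succeq0$. Lemmas 7 and B.1(c) give $B\preceq\theta A^2$ for a deterministic $\theta\lessapprox\epsilon^2$. The identity

$$A^{-1}-(A+B)^{-1}=A^{-1}BA^{-1}-A^{-1}B(A+B)^{-1}BA^{-1}$$

then yields

$$0\preceq A^{-1}-(I+\mathcal L)^{-1}\preceq\theta I.\tag{10}$$

By Weyl's inequality,

$$|\widehat\lambda_k-\lambda_k|\lesssim\theta+\zeta+\eta^2,\qquad k\le\ell'.\tag{11}$$

*Eigenvectors.* The definition of $\eta$ and (10) give

$$\|(I+\mathcal L)^{-1}f_k-(1+\lambda_k)^{-1}f_k\|\le\eta+\theta.$$

By (11), the eigenvalues $\widehat\lambda_i$ with $\lambda_i\ne\lambda_\ell$ stay a fixed distance from $\lambda_\ell$. So each $f_k\in E_\ell$ is within $O(\eta+\theta)$ of $\operatorname{span}\{\widehat f_i:\lambda_i=\lambda_\ell\}$. The two spaces have the same dimension, and the $f_k$ are empirically orthonormal up to $\zeta$. Hence

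$$\operatorname{dist}(\widehat f_\ell,E_\ell)\lesssim\theta+\zeta+\eta.$$

*Expectations.* Both errors are bounded on $\Omega$, by Lemma B.1(d), and they are always polynomial in $n$. The event $\Omega\cap\{\eta+\zeta>c\}$ has probability $\lesssim\mathbb E[\mathbf 1_\Omega(\eta^2+\zeta^2)]$. Lemma B.2 therefore gives

$$\mathbb E|\widehat\lambda_\ell-\lambda_\ell|\lessapprox\epsilon^2+n^{-1/2}+(n\epsilon^d)^{-1},\qquad\mathbb E\operatorname{dist}(\widehat f_\ell,E_\ell)\lessapprox\epsilon^2+(n\epsilon^d)^{-1/2}.$$

The term $\epsilon^2$ dominates the first bound for $d\ge2$ and the second for $d\ge3$. For $d=2$, we have $(n\epsilon^2)^{-1/2}\le n^{-7/22}$. ∎

## 4 Conclusion & Future Direction

Two is the least number of witnesses with which a faithful rule recovers the tensorized spectrum in all ambient dimensions. For $d\ge3$, the best two-witness exponent is $4/(7d-3)$.

Theorem 1 is a statement about witness rules, not about arbitrary estimators. Its proof uses $p<d$ and a large ambient dimension, so it does not settle whether $n^{-4/11}$ is optimal for surfaces. We also leave open the exact exponent for $p\ge3$, and the least number of witnesses that reaches the oracle rate.

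## References

- E. Arias-Castro, G. Chen and G. Lerman (2011). Spectral clustering based on local linear approximations. *Electron. J. Stat.* 5.
- E. Arias-Castro, G. Lerman and T. Zhang (2017). Spectral clustering based on local PCA. *JMLR* 18.
- L. Bungert and D. Slepčev (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.
- D. Burago, S. Ivanov and Y. Kurylev (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4.
- G. Chen and G. Lerman (2009). Foundations of a multi-way spectral clustering framework for hybrid linear modeling. *Found. Comput. Math.* 9.
- H. Chen and C. Li (2026). Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892.
- H. Chen, A. Little and A. Narayan (2025). Robust multi-manifold clustering via simplex paths. arXiv:2507.10710.
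- N. García Trillos, P. He and C. Li (2023). Large sample spectral analysis of graph-based multi-manifold clustering. *JMLR* 24.
- N. García Trillos, C. Li and R. Venkatraman (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
- K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- J. H. Kim and V. Vu (2000). Concentration of multivariate polynomials and its applications. *Combinatorica* 20.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- P. Parent and S. Zucker (1989). Trace inference, curvature consistency, and curve detection. *IEEE Trans. PAMI* 11.
- J. Park and H. T. Pham (2024). A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37.

## Appendix A. Auxiliary Probabilistic Tools

### A.1 A Canonical Cover

The next lemma is an elementary, bounded-size relative of the expectation-threshold theorem of Park and Pham (2024). We prove it because we need the cover to respect symmetries.

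**Lemma A.1.** *For $p\ge1$ and $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $\nu$ be a nonatomic probability measure, and let $\mathcal H$ be a measurable family of sets of size at most $p$. Suppose that $n-2$ independent points from $\nu$ contain a member of $\mathcal H$ with probability less than $c_\delta$. Then there are families $\mathcal B_k$ of $k$-sets, $1\le k\le p$, such that $n^k\nu^{\otimes k}(\mathcal B_k)<\delta$ and every member of $\mathcal H$ contains a member of some $\mathcal B_k$.*

*The construction commutes with bijections that preserve $\nu$, and it is measurable in any parameter on which $\mathcal H$ depends measurably.*

*Proof.* Define *active* sets by downward induction on size, starting from size $p$. Let $\operatorname{Ext}_k(Z)$ consist of the $k$-sets $T$, disjoint from $Z$, such that $Z\cup T$ is active and no set strictly between $Z$ and $Z\cup T$ is active. Call $Z$ active if $Z\in\mathcal H$, or if

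$$n^k\nu^{\otimes k}(\operatorname{Ext}_k(Z))\ge\delta\qquad\text{for some }1\le k\le p-|Z|.$$

Let $Z\notin\mathcal H$ be active, with $k$ as above. Let $U$ count the members of $\operatorname{Ext}_k(Z)$ in a fresh batch of $\lfloor(n-2)/p\rfloor$ points. Then $\mathbb EU\gtrsim\delta$.

If distinct $T_1,T_2\in\operatorname{Ext}_k(Z)$ have nonempty intersection $T$, then $Z\cup T$ is inactive and $T_2\setminus T\in\operatorname{Ext}_{k-|T|}(Z\cup T)$. Therefore

$$\mathbb EU^2\le(\mathbb EU)^2+(1+2^k\delta)\,\mathbb EU.$$

So $\mathbb P(U>0)$ is bounded below in terms of $p$ and $\delta$.

If the empty set is active, at most $p$ such batches produce a member of $\mathcal H$, with probability at least some $c_\delta>0$. Under the hypothesis, the empty set is therefore inactive. Take $\mathcal B_k=\operatorname{Ext}_k(\varnothing)$, the minimal active $k$-sets. Every member of $\mathcal H$ is active and contains a minimal active set. The final assertion follows from the definition and Fubini's theorem. ∎

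### A.2 An Upper Tail Bound

The following standard moment bound is in the spirit of Kim and Vu (2000).

**Lemma A.2.** *Let $U$ count the ordered quadruples of distinct sample points in a Borel set. Suppose that, whenever $i$ coordinates are fixed, $0\le i\le4$, the remaining section has $\mu^{\otimes(4-i)}$-measure at most $mn^{i-4}$. Then $U\lessapprox m$ with overwhelming probability.*

*Proof.* Expand $U^k$. Given $k-1$ quadruples, each coordinate of the next one either repeats one of at most $4k$ indices or uses a new index. Hence $\mathbb EU^k\le(1+4k)^4m\,\mathbb EU^{k-1}$. Iterate, and apply Markov's inequality with $k=\lceil\log^2n\rceil$. ∎

## Appendix B. Technical Proofs for Sections 2 and 3

We adapt the interpolation method of Burago et al. (2014), and the $H^{-1}$ residual method of García Trillos et al. (2025) and Chen and Li (2026).

### B.1 Within-Manifold and Between-Manifold Energy Estimates

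On each component, take a maximal $\epsilon/100$-separated set of centers $a$, with Voronoi cells $Q_a$. Take a smooth partition of unity $\psi_a$, with $\psi_a$ supported within $\epsilon/20$ of $a$ and $|\nabla\psi_a|\lesssim1/\epsilon$.

Let $\Omega$ be the event that every cell contains between half and twice its expected number of sample points. Since $\mu(Q_a)\asymp\epsilon^d$, this event has overwhelming probability. On $\Omega$, all within-manifold degrees are $\asymp n\epsilon^d$, and every $\epsilon$-ball contains $O(n\epsilon^d)$ sample points.

Write $a\approx b$ if the two centers lie on the same component within distance $3\epsilon$. For a vector $c=(c_a)$, put

$$\phi_c=\sum_ac_a\psi_a,\qquad\|c\|_*^2=\epsilon^d\sum_ac_a^2+\epsilon^{d-2}\sum_{a\approx b}(c_a-c_b)^2.$$

On $Q_a$ we have $|\phi_c-c_a|+\epsilon|\nabla\phi_c|\lesssim\max_{b\approx a}|c_b-c_a|$. In particular, $\|\phi_c\|_{H^1}\lesssim\|c\|_*$.

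Work on $\Omega$. Let $c_a$ and $v_a$ be the empirical mean and variance of $g$ on $Q_a$. If $a\approx b$ and $0.6\epsilon\le|a-b|\le0.9\epsilon$, then all pairs in $Q_a\times Q_b$ are annular. The average of $(g(x)-g(y))^2$ over those sample pairs equals $v_a+v_b+(c_a-c_b)^2$.

Since $d\ge2$ and the component is nearly flat at scale $\epsilon$, any $a\approx b$ are linked by six steps of this kind. Summing, with bounded overlap, gives

$$\epsilon^d\sum_av_a+\epsilon^d\sum_{a\approx b}(c_a-c_b)^2\lesssim\epsilon^2\mathcal E^{\rm wth}(g).$$

It follows that

$$\epsilon^{-2}\|g-\phi_c\|^2+\|\nabla\phi_c\|_{L^2}^2\lesssim\mathcal E^{\rm wth}(g),\qquad\|c\|_*\lesssim\|g\|_1,\tag{12}$$

and, for every union $U$ of cells,

$$\frac1n\sum_{x\in\mathcal X_n\cap U}g(x)^2\lesssim\int_U\phi_c^2+\epsilon^2\mathcal E^{\rm wth}(g).\tag{13}$$

**Lemma B.1.** *The following hold on $\Omega$, for large $n$.*

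*(a) If $\bar g$ is the componentwise mean of $g$, then $\|g-\bar g\|_1^2\lesssim\mathcal E^{\rm wth}(g)$.*

*(b) For each $\Lambda$ there is a fixed $K$ such that $\mathcal E^{\rm wth}(g)\ge\Lambda\|g\|^2$ whenever $g$ is empirically orthogonal to $f_1,\dots,f_K$.*

*(c) Let $\mathcal F$ be a set of annular between-manifold edges. If every $\epsilon$-ball contains endpoints of at most $\theta n^2\epsilon^{2d+1}$ of them, then their energy satisfies*

$$\mathcal E^{\mathcal F}(g)\lesssim\theta\|g\|_1^2+\epsilon^2\|\mathcal L^{\rm wth}g\|^2.$$

*(d) For fixed $\ell$, every graph of annular pairs has $\widehat\lambda_\ell\lesssim1$.*

*Proof.* (a) Subtract from $g$ the componentwise mean of $\phi_c$. Then apply (13), the Poincaré inequality on each component, and (12).

(b) Let $f$ be the $L^2(\mu)$-projection of $\phi_c$ on $\operatorname{span}(f_1,\dots,f_K)$. By (12),

$$\|\phi_c-f\|_{L^2}^2\le C\mathcal E^{\rm wth}(g)/\lambda_{K+1},\qquad\|\nabla f\|_\infty^2\le C_K\mathcal E^{\rm wth}(g).$$

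The interpolant of the cell means of $f$ is within $C\epsilon\|\nabla f\|_\infty$ of $f$. Applying (13) to $g-f$ gives

$$\|g\|^2\le\|g-f\|^2\le\bigl(C/\lambda_{K+1}+C_K\epsilon^2\bigr)\mathcal E^{\rm wth}(g).$$

Choose $K$ large, and then $n$ large.

(c) The definition of $\mathcal L^{\rm wth}$ and the degree bounds give

$$g(x)^2\lesssim\frac1{n\epsilon^d}\sum_{|y-x|\le\epsilon}g(y)^2+\epsilon^4\bigl(\mathcal L^{\rm wth}g(x)\bigr)^2.$$

Insert this in $\mathcal E^{\mathcal F}(g)\lesssim n^{-2}\epsilon^{-d-2}\sum_x\deg_{\mathcal F}(x)g(x)^2$. Since $\deg_{\mathcal F}\lesssim n\epsilon^d$, the second term contributes $O(\epsilon^2\|\mathcal L^{\rm wth}g\|^2)$.

The first term contributes $\lesssim\theta(n\epsilon)^{-1}\sum_{y\in\mathcal X_n\cap U}g(y)^2$, where $U$ is the union of the cells within $2\epsilon$ of another component. This set lies in finitely many chart slabs $\{|\chi|\le C\epsilon\}$. The one-dimensional Sobolev inequality in the coordinate $\chi$ gives $\int_U\phi_c^2\lesssim\epsilon\|\phi_c\|_{H^1}^2$. Now use (12) and (13).

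(d) Take $\ell$ fixed Lipschitz functions on $\mathbb R^D$ with disjoint supports, none vanishing identically on $\mathcal M$. On $\Omega$, each has norm $\gtrsim1$ and energy $\lesssim1$. Apply the min–max principle to their span. ∎

### B.2 Residual Estimates

For fixed $K$, define

$$\eta=\max_{k\le K}\bigl\|(I+\mathcal L^{\rm wth})^{-1/2}(\mathcal L^{\rm wth}-\lambda_k)f_k\bigr\|,$$

$$\zeta=\max_{i,k\le K}\Bigl(|\langle f_i,f_k\rangle-\delta_{ik}|+|\mathcal E^{\rm wth}(f_i,f_k)-\lambda_k\delta_{ik}|\Bigr).$$

**Lemma B.2.** *We have $\mathbb E[\mathbf 1_\Omega\eta^2]\lesssim\epsilon^4+(n\epsilon^d)^{-1}$ and $\mathbb E\zeta^2\lesssim\epsilon^4+n^{-1}$.*

*Proof.* Fix an eigenpair $(\lambda,f)$ and put $R=(\mathcal L^{\rm wth}-\lambda)f$. Let $\mathsf A(x,y)$ indicate that $x,y$ is annular and lies in one component.

*Bias.* We claim that, for componentwise $C^1$ functions $\phi$,

$$|\mathbb E\langle R,\phi\rangle|\lesssim\epsilon^2\|\nabla\phi\|_{L^2}.\tag{14}$$

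Indeed,

$$\mathbb E\,\mathcal E^{\rm wth}(f,\phi)=\frac{1-1/n}{\sigma\epsilon^{d+2}}\iint\mathsf A(x,y)\,(f(y)-f(x))(\phi(y)-\phi(x))\,q(x)q(y)\,dx\,dy.$$

Write $y=\exp_xv$, with Jacobian $J=1+O(\epsilon^2)$. Express $\phi(y)-\phi(x)$ as the integral of $\langle\nabla\phi(o),\xi\rangle$ over the time interval $[0,1]$, where $o$ and $\xi$ are the position and velocity of the geodesic. At each time, the substitution $(x,v)\mapsto(o,\xi)$ preserves measure, by Liouville's theorem. Taylor expansion at $o$ gives

$$(f(y)-f(x))\,q(x)q(y)J=q(o)^2\langle\nabla f(o),\xi\rangle+Q(\xi)+O(\epsilon^3),$$

where $Q$ is a bounded quadratic form.

Since $|x-y|=|\xi|+O(\epsilon^3)$, replacing $\mathsf A$ by $\mathbf 1\{\epsilon/2<|\xi|\le\epsilon\}$ alters a set of $\xi$ of volume $O(\epsilon^{d+2})$. This replacement and the Taylor remainder each contribute $O(\epsilon^2\|\nabla\phi\|_{L^2})$. The term containing $Q$ is odd in $\xi$ and integrates to zero. The main term is $1-1/n$ times

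$$\int q^2\langle\nabla f,\nabla\phi\rangle=\lambda\int f\phi\,d\mu.$$

As $1/n\le\epsilon^2$, this proves (14).

*Fluctuations.* For a symmetric kernel $\Psi$ with values in a Hilbert space, expanding the square gives

$$\operatorname{Var}\Bigl(\frac1{n^2}\sum_{i\ne k}\Psi(X_i,X_k)\Bigr)\lesssim\frac1n\mathbb E\bigl\|\mathbb E[\Psi\mid X_1]\bigr\|^2+\frac1{n^2}\mathbb E\|\Psi\|^2.\tag{15}$$

The kernel of $\mathcal E^{\rm wth}(f_i,f_k)$ is $O(\epsilon^{-d})\mathsf A$, so its variance is $O(1/n)$. The same holds for $\langle f_i,f_k\rangle$. Together with (14), this proves the bound on $\zeta$.

For $\eta$, let $c$ be the vector of cell means of $g$. By (12), on $\Omega$,

$$|\langle R,g\rangle|\le\|R\|\,\|g-\phi_c\|+|\langle R,\phi_c\rangle|\lesssim\bigl(\epsilon\|R\|+T\bigr)\|g\|_1,$$

where $T$ is the norm of the functional $c\mapsto\langle R,\phi_c\rangle$ in the Hilbert dual of $\|\cdot\|_*$.

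Given $X_1$, Taylor expansion at $X_1$, with the same replacement of $\mathsf A$, shows that $R(X_1)$ has mean $O(\epsilon)$. Its variance is $O((n\epsilon^{d+2})^{-1})$. Thus

$$\epsilon^2\,\mathbb E\|R\|^2\lesssim\epsilon^4+(n\epsilon^d)^{-1}.$$

It remains to bound $T$. By (14), the mean of the functional has norm $O(\epsilon^2)$. Moreover,

$$|\phi_c(x)|\lesssim\epsilon^{-d/2}\|c\|_*,\qquad\mathsf A(x,y)\,|\phi_c(x)-\phi_c(y)|\lesssim\epsilon^{1-d/2}\|c\|_*.$$

The first bound shows that $c\mapsto\lambda\langle f,\phi_c\rangle$ has variance $O((n\epsilon^d)^{-1})$. The second shows that $c\mapsto\mathcal E^{\rm wth}(f,\phi_c)$ has a kernel of norm $O(\epsilon^{-3d/2})\mathsf A$. By (15), its variance is also $O((n\epsilon^d)^{-1})$. Hence $\mathbb ET^2\lesssim\epsilon^4+(n\epsilon^d)^{-1}$, which proves the bound on $\eta$. ∎
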